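\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title{Gas Transportation and Storage over Many Periods:\\ Exact Semidefinite Convex Hulls and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex hull of the feasible set of one gas pipe in one period is second-order cone representable. We ask when an exact conic description survives once pipes are joined at nodes and periods are linked by stores. Our main result is that the convex hull of $\{(x,x_1^2,\dots,x_n^2):x\in P\}$ is semidefinite representable for every polytope $P$ whose edges each change at most two coordinates. This class contains all polymatroids and all boxes cut by one equation, so the result extends a recent representability theorem for the simplex. The formulation is explicit but has exponential size, and the statement is false with three coordinates in place of two. We then classify the radial pipe networks with storage, under the stationary Weymouth equation and with bounds that may vary over time. If the pressure at a storage node is prescribed, the multi-period convex hull is semidefinite representable for all horizons and all data exactly when there is no other storage node and each branch leaving that node contains at most one flexible load. If the pressure may float, this holds exactly when there is one storage node and at most one other node with a flexible load.
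\end{abstract}

\section{Introduction}

Global optimization of gas networks rests on convex relaxations of the Weymouth equation, which makes the drop in squared pressure along a pipe quadratic in the flow. Okumu\c{s}o\u{g}lu and Kocuk \cite{OK} study a multi-period transportation and storage problem and find the convex hull of each of its two nonconvex components. The hull is second-order cone representable for a pipe and power cone representable for a compressor. Their relaxation intersects such sets, one for each arc and period, and does not convexify three kinds of coupling:
\begin{itemize}
\item \textbf{Flow coupling}: The pipes at a node share a balance equation.
\item \textbf{Intertemporal coupling}: A store links the balance equations of all periods.
\item \textbf{Pressure coupling}: The pipes at a node share a pressure.
\end{itemize}
We determine, for radial pipe networks with storage, when all of this coupling can be convexified exactly by a semidefinite program.

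\subsection{Literature Review}

Second-order cone relaxations of the Weymouth equation were developed in \cite{Borraz} and sharpened to the convex hull of one pipe in \cite{OK}. More generally, one quadratic equation over any polytope has a second-order cone representable hull \cite{SD}. A network has one such equation for each pipe and period.

Dey and Kocuk \cite{DK} took the step from a pipe to a node. They model a junction at fixed pressure by the points $(x,x_1^\kappa,\dots,x_n^\kappa)$ with $x$ in a box cut by one equation, where $\kappa=2$ for gas. They show that linear optimization over this set is NP-hard, and they concentrate on the case where the ground set is the standard simplex. For $\kappa=2$ they conjectured that the doubly nonnegative relaxation is then exact, and Blekherman, Dey, Dunbar and Kocuk \cite{BDDK} proved this. The simplex describes a single period in which all pipes flow inward and no capacity binds. For general quadratic terms, semidefinite representations are known over polytopes of dimension at most three \cite{AB} and over boxes under conditions on the sparsity pattern \cite{DKh,Kh}. We are not aware of an exact representation for a capacitated junction of arbitrary degree, or for one pipe feeding a store over an arbitrary horizon.

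Such representations cannot be taken for granted. Scheiderer \cite{Sch} found convex semialgebraic sets that have none. Bodirsky, Kummer and Thom \cite{BKT} showed that the $5\times5$ copositive cone is one of them.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Convexification over polytopes with sparse edges}: Theorem~\ref{thm:main} gives an exact semidefinite representation for separable quadratic terms over any polytope whose edges change at most two coordinates. These are the bounded polybasic polyhedra of \cite{FMTK}. They include polymatroids, submodular base polytopes and the junction ground sets of \cite{DK}. The doubly nonnegative relaxation is not exact for this class (Remark~\ref{rem:dnn}), so a different construction is needed.
\item \textbf{Limit of convexification}: Theorem~\ref{thm:neg} gives a parallelotope in $\R^9$, with edges changing at most three coordinates, for which no semidefinite representation of any size exists.
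\item \textbf{Classification of radial networks with storage}: Theorem~\ref{thm:net} identifies the radial pipe networks with storage whose multi-period hull is representable for all time-dependent data. In particular, a junction at prescribed pressure with any number of pipes and stores can be convexified exactly over any horizon.
\end{itemize}

Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} states and proves the three theorems, and Section~\ref{sec:conc} lists what remains open. Appendix~\ref{app} proves one lemma from real algebraic geometry.

\section{Problem Formulation}\label{sec:form}

\subsection{Problem Setting}

A \emph{radial network with storage} is a tree $\mathcal G=(\mathcal N,\mathcal E)$ of pipes together with two sets of nodes $\emptyset\ne\mathcal S\subseteq\mathcal F\subseteq\mathcal N$. The nodes in $\mathcal F$ are \emph{flexible}: their load may be chosen from an interval. All other loads are fixed. Each \emph{storage node} $i\in\mathcal S$ carries a finite set $\mathcal S(i)$ of stores, and $\mathcal S(i)=\emptyset$ for the other nodes. We single out one storage node and label it $0$. The components of $\mathcal G-0$ are called \emph{branches}. The periods are $t=1,\dots,T$.

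\subsection{Gas Network Modeling}

We use the stationary model of \cite{OK} without active elements and with flexible loads. In period $t$, node $i$ has a potential (squared pressure) $\pi_{it}$ and a load $d_{it}$, which is positive for supply. Pipe $(i,j)$ has a flow $f_{ijt}$ of either sign. Store $k$ has a level $s_{kt}$, an injection $s^+_{kt}\ge0$ and a withdrawal $s^-_{kt}\ge0$. These satisfy
\begin{subequations}\label{eq:model}
\begin{align}
\pi_{it}-\pi_{jt}&=w_{ij}|f_{ijt}|f_{ijt} && (i,j)\in\mathcal E,\\
d_{it}&=\sum_{k\in\mathcal S(i)}(s^+_{kt}-s^-_{kt})+\sum_{(i,j)\in\mathcal E}f_{ijt}-\sum_{(j,i)\in\mathcal E}f_{jit} && i\in\mathcal N,\\
s_{kt}&=s_{k(t-1)}+\eta_k^+s^+_{kt}-\eta_k^-s^-_{kt} && i\in\mathcal S,\ k\in\mathcal S(i).\label{eq:inv}
\end{align}
\end{subequations}
Each store returns to its initial level, so $s_{k0}$ and $s_{kT}$ are the same variable.

The \emph{data} consist of the horizon $T$, the sets of stores, the constants $w_{ij},\eta_k^\pm>0$, and finite lower and upper bounds on every variable. The bounds may depend on $t$, and they coincide for the loads outside $\mathcal F$. The data are \emph{regulated} if the two bounds on $\pi_{0t}$ coincide for each $t$. We write $\cX$ for the set of solutions of \eqref{eq:model} within the bounds.

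\section{Main Results}\label{sec:main}

After fixing notation, we prove the representation theorem in Section~\ref{ss:pos} and its sharpness in Section~\ref{ss:neg}. Section~\ref{ss:net} applies both to $\conv(\cX)$.

\subsection{Notation}

A set is \emph{semidefinite representable} (SDr) if it is a projection of the solution set of finitely many linear matrix inequalities (LMIs) and linear equations. This property is preserved by affine images and preimages, finite intersections, Minkowski sums, dual cones, and convex hulls of finite unions of compact sets; see \cite{BTN}.

We write $x^2=(x_1^2,\dots,x_n^2)$ and $x(A)=\sum_{i\in A}x_i$. For a polytope $P\subseteq\R^n$, let
\[
\cH(P)=\conv\{(x,x^2):x\in P\}.
\]
A \emph{separable quadratic} is a function $q(x)=c+\sum_iq_i(x_i)$ with $q_i(x_i)=a_ix_i^2+b_ix_i$. We identify it with its coefficients and put $q_A=\sum_{i\in A}q_i$. Let $\cK(P)$ be the cone of separable quadratics that are nonnegative on $P$. Since $\cH(P)$ is an affine section of the dual cone of $\cK(P)$, it suffices to represent $\cK(P)$.

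Let $C$ be a polytope, given in $\aff C$ by inequalities $\ell_j\ge0$, among which we include the constant inequality $1\ge0$. Let $\cD(C)$ be the cone of quadratic functions that agree on $\aff C$ with
\[
\text{a sum of squares of affine functions}\ +\ \sum_{j,k}\mu_{jk}\ell_j\ell_k,\qquad \mu_{jk}\ge0.
\]
These are the inequalities certified by the doubly nonnegative relaxation. The cone $\cD(C)$ is SDr with one LMI of order $\dim C+1$ and sign constraints. It is closed, because on $C$ each summand lies between zero and the sum.

\subsection{Convexification over polytopes with sparse edges}\label{ss:pos}

Our first result allows additional variables $v$ that are not squared.

\begin{theorem}\label{thm:main}
Let $P\subseteq\R^n\times\R^m$ be a polytope such that at most two of the first $n$ coordinates change along each edge. Then $\conv\{(x,x^2,v):(x,v)\in P\}$ is SDr. If $m=0$ and $P$ has $\phi$ facets, then $(2^n+\phi)^{O(n)}$ LMIs of order at most $n+1$ suffice.
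\end{theorem}

The plan is to cover $\cK(P)$ by finitely many SDr subcones, built from the cones of proper faces and from cones $\cD(C)$. The essential case is a submodular base polytope and a quadratic with exactly one concave term. There we follow the line on which all the convex terms have equal derivatives. If this line meets the polytope, the following lemma applies. If it misses, an exchange argument reduces the problem to proper faces.

The lemma uses the two convex cones that form the nonpositive set of a quadratic form with one negative eigenvalue, as in Jargalsaikhan's copositivity test \cite{Jar}; see also \cite[Lemma~3.1]{SM}.

\begin{lemma}\label{lem:one}
Let $q$ be a quadratic function that is nonnegative on a polytope $C$. If $q$ is convex on $\aff C$, or nonnegative on some affine hyperplane of $\aff C$, then $q\in\cD(C)$.
\end{lemma}

\begin{proof}
Identify $\aff C$ with $\R^d$. Let $M$ be the homogenization of $q$, a quadratic form on $\R^{d+1}$, and let $\hat C$ be the cone over $\{1\}\times C$. Under either hypothesis, $M$ is positive semidefinite on a linear hyperplane, so it has at most one negative eigenvalue. Since $\cD(C)$ is closed, we may add a small multiple of the identity and assume that $M$ is nonsingular and positive on $\hat C\setminus\{0\}$.

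If $M$ is positive definite, we are done. Otherwise $\{M\le0\}=\Lambda\cup-\Lambda$ for a Lorentz cone $\Lambda$, and both $\Lambda$ and $-\Lambda$ meet $\hat C$ only at the origin. By separation, there are linear forms $\ell,\ell'$, nonnegative on $\hat C$, with $\ell<0<\ell'$ on $\Lambda\setminus\{0\}$. Thus $-\ell\ell'$ is positive on $\{M\le0\}\setminus\{0\}$, and so is $-\ell\ell'+\delta M$ for some $\delta>0$. The S-lemma gives $\mu\ge0$ such that $-\ell\ell'+(\delta+\mu)M$ is positive semidefinite. Expanding $\ell$ and $\ell'$ by Farkas' lemma shows that $q\in\cD(C)$.
\end{proof}

The next lemma records the structure that we need; compare \cite{FMTK}.

\begin{lemma}\label{lem:struct}
Let $P\subseteq\R^n$ be a polytope whose edges change at most two coordinates.
\begin{enumerate}
\item[(i)] If the coordinates split into two nonempty groups such that no edge changes coordinates from both, then $P$ is the product of its two projections.
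\item[(ii)] If there is no such split, then $\dim P\in\{n-1,n\}$. When $\dim P=n-1$, the coordinates can be multiplied by nonzero scalars so that every edge is parallel to a vector $e_i-e_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a vertex that maximizes a linear function $(c',c'')$, written according to the split. No edge at this vertex improves $(c',0)$ or $(0,c'')$, so the vertex maximizes both. Hence $P$ and the product have the same support function.

(ii) Join $i$ and $j$ if some edge direction has support $\{i,j\}$. This graph is connected. The directions belonging to a spanning tree span a hyperplane whose normal $c$ has no zero entry. If $\dim P=n-1$, all edges are orthogonal to $c$, and we replace $x_i$ by $c_ix_i$.
\end{proof}

Now let $B\subseteq\R^E$ be a polytope all of whose edges are parallel to vectors $e_i-e_j$. It is classical \cite{Fuj} that $\rho(A)=\max_{x\in B}x(A)$ is then submodular and that
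\[
B=\{x: x(A)\le\rho(A)\ \text{for all } A\subseteq E,\ x(E)=\rho(E)\}.
\]
Single out one index, call it $0$, and let $N=E\setminus\{0\}$. Write $\sigma_A(x)=\rho(A)-x(A)$. For $\emptyset\ne S\subseteq R\subseteq N$, define the face $B_R$ and the polytope $C_{S,R}$ by
\[
B_R=\{x\in B:\sigma_R(x)=0\},\qquad
C_{S,R}=\{x\in B:\sigma_R(x)\le\sigma_A(x)\ \text{whenever } S\subseteq A\subseteq N\}.
\]
For fixed $S$, the polytopes $C_{S,R}$ cover $B$.

The following exchange lemma moves a point to $B_R$ by shifting mass from coordinate $0$ to $S$, without raising any coordinate beyond a target $\zeta$. Neither the face reached nor the amount shifted depends on $\zeta$. This is what makes the representation finite.

\begin{lemma}\label{lem:exch}
Suppose that $\zeta\in\R^S$ satisfies
\begin{equation}\label{eq:zeta}
\zeta(S\setminus A)\ge\rho(S)-\rho(A)\qquad\text{for all }A\subseteq S.
\end{equation}
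Then, for each $x\in C_{S,R}$, there is $x'\in B_R$ with $x'_0=x_0-\sigma_R(x)$ and
\begin{equation}\label{eq:box}
x_i\le x'_i\le\max\{x_i,\zeta_i\}\quad(i\in S),\qquad x'_i=x_i\quad(i\in N\setminus S).
\end{equation}
\end{lemma}

\begin{proof}
Choose $(x'_i)_{i\in N}$ maximal subject to \eqref{eq:box} and $x'(A)\le\rho(A)$ for all $A\subseteq N$. Let $D$ be the union of the subsets of $N$ that are tight for $x'$. By submodularity, $D$ is tight. By maximality, $x'_i\ge\zeta_i$ for $i\in S\setminus D$. Therefore
\[
x'(S\cup D)\ge\rho(D)+\zeta(S\setminus D)\ge\rho(D)+\rho(S)-\rho(S\cap D)\ge\rho(S\cup D),
\]
so $S\cup D$ is tight.

Put $\Delta=x'(S)-x(S)$. For $S\subseteq A\subseteq N$ we have $\sigma_A(x)=\sigma_A(x')+\Delta\ge\Delta$, with equality for $A=S\cup D$. Since $x\in C_{S,R}$, it follows that $\sigma_R(x)=\Delta$ and $\sigma_R(x')=0$. Set $x'_0=x_0-\Delta$. Then $x'(E)=x(E)$, and $x'(A)\le x(A)$ whenever $0\in A$. Hence $x'\in B_R$.
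\end{proof}

For $\emptyset\ne S\subseteq N$, let $\mathcal U_S(B)$ be the cone of pairs $(q,\tau)$, with $q$ a separable quadratic and $\tau\in\R$, for which there are numbers $\gamma_R$ such that
\begin{equation}\label{eq:cert}
q-q_R+\gamma_R\in\cK(B_R),\qquad q_R+\tau\sigma_R-\gamma_R\in\cD(C_{S,R})\qquad\text{whenever } S\subseteq R\subseteq N.
\end{equation}
Both expressions are linear in $(q,\tau,\gamma)$. So $\mathcal U_S(B)$ is SDr as soon as the cones $\cK(B_R)$ are.

\begin{proposition}\label{prop:half}
Let $q$ be a separable quadratic and let $\tau\in\R$.
\begin{enumerate}
\item[(i)] If $a_0\le0$ and $(q,\tau)\in\mathcal U_S(B)$, then $q(x)\ge0$ for every $x\in B$ with $q_0'(x_0)\ge\tau$.
\item[(ii)] Suppose that $q\in\cK(B)$ and $a_i>0$ for all $i\in N$. Define $\zeta\in\R^N$ by $q_i'(\zeta_i)=\tau$. If $\zeta(A)>\rho(A)$ for some $A\subseteq N$, then $(q,\tau)\in\mathcal U_S(B)$ for some nonempty $S\subseteq N$.
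\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $R$ with $x\in C_{S,R}$ and put $\Delta=\sigma_R(x)\ge0$. Every sufficiently large $\zeta$ satisfies \eqref{eq:zeta}, so Lemma~\ref{lem:exch} supplies a point $x'\in B_R$. Outside $R$ it differs from $x$ only in coordinate $0$. Hence
\[
q(x)=(q-q_R+\gamma_R)(x')+(q_R+\tau\sigma_R-\gamma_R)(x)+\big[q_0(x_0)-q_0(x_0-\Delta)-\tau\Delta\big].
\]
The first two terms are nonnegative by \eqref{eq:cert}. By concavity, the last is at least $\Delta\,(q_0'(x_0)-\tau)\ge0$.

(ii) Let $S$ minimize $\rho(A)-\zeta(A)$ over $A\subseteq N$. The minimum is negative, so $S\ne\emptyset$, and comparing $S$ with its subsets gives \eqref{eq:zeta}. Put $\gamma_R=\min_{B_R}q_R$.

Since $x(R)$ is constant on $B_R$, no edge of $B_R$ changes coordinates in both $R$ and $E\setminus R$. So $B_R$ is a product by Lemma~\ref{lem:struct}(i), and
\[
\min_{B_R}(q-q_R)+\gamma_R=\min_{B_R}q\ge0.
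\]
This is the first condition in \eqref{eq:cert}.

For the second, let $x\in C_{S,R}$ and take $x'$ from Lemma~\ref{lem:exch}. The function $s\mapsto q_i(s)-\tau s$ decreases up to $\zeta_i$, so \eqref{eq:box} gives $q_i(x'_i)\le q_i(x_i)+\tau(x'_i-x_i)$ for all $i\in R$. Summing over $R$ yields
\[
\gamma_R\le q_R(x')\le q_R(x)+\tau\sigma_R(x).
\]
Thus the convex function $q_R+\tau\sigma_R-\gamma_R$ is nonnegative on $C_{S,R}$, and Lemma~\ref{lem:one} applies.
\end{proof}

Proposition~\ref{prop:half} certifies nonnegativity on one side of a threshold for $q_0'(x_0)$. Applying it to $-B$ as well covers the other side.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $m=0$. We show by induction on $n+\dim P$ that $\cK(P)$ is SDr. The hypothesis on edges passes to faces and to factors of a product. If $P$ is a point, $\cK(P)$ is a half-space. If $P=P'\times P''$ as in Lemma~\ref{lem:struct}(i), then $\cK(P)=\cK(P')+\cK(P'')$.

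In the remaining cases we write $\cK(P)$ as a finite union of SDr cones. Being a convex cone, it is then also their sum. Let $\cK_\partial$ be the intersection of the cones $\cK(F)$ over all facets $F$ of $P$. It is SDr by induction. An element of $\cK_\partial$ that is concave along some direction parallel to $\aff P$ belongs to $\cK(P)$.

If $\dim P=n$, then $\cK(P)$ is the union of the cones $\{q\in\cK_\partial:a_i\le0\}$ and of the separable quadratics in $\cD(P)$. The latter include all convex members of $\cK(P)$ by Lemma~\ref{lem:one}.

If $\dim P=n-1\ge1$, we rescale as in Lemma~\ref{lem:struct}(ii) and write $B$ for $P$. Put $\tilde q(x)=q(-x)$. Consider the following SDr cones of separable quadratics:
\begin{enumerate}
\item[(a)] those in $\cD(B)$;
\item[(b)] for $i\ne j$, those in $\cK_\partial$ with $a_i\le0$ and $a_j\le0$;
\item[(c)] for each choice of the index $0$ and of nonempty $S,S'\subseteq N$, those with $a_0\le0$ for which there is $\tau\in\R$ with $(q,\tau)\in\mathcal U_S(B)$ and $(\tilde q,-\tau)\in\mathcal U_{S'}(-B)$.
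\end{enumerate}
The faces used in (c) are proper because $\aff B$ is the whole hyperplane $x(E)=\rho(E)$. Each cone lies in $\cK(B)$. For (b), use the direction $e_i-e_j$. For (c), Proposition~\ref{prop:half}(i) covers the points with $q_0'(x_0)\ge\tau$ when applied to $B$, and those with $q_0'(x_0)\le\tau$ when applied to $-B$.

Conversely, let $q\in\cK(B)$. If all $a_i\ge0$, then $q$ is of type (a). If two of the $a_i$ are nonpositive, it is of type (b). So assume that $a_0<0<a_i$ for all $i\in N$, and define $\zeta_i(\tau)=(\tau-b_i)/(2a_i)$ for $i\in N$. Let
\begin{align*}
I^+&=\{\tau:\zeta(\tau)(A)>\rho(A)\text{ for some }A\subseteq N\},\\
I^-&=\{\tau:-\zeta(\tau)(A)>\rho(E\setminus A)-\rho(E)\text{ for some }A\subseteq N\}.
\end{align*}
Both sets are open and nonempty. The submodular function of $-B$ is $A\mapsto\rho(E\setminus A)-\rho(E)$. So if $I^+$ and $I^-$ intersect, then $q$ is of type (c) by Proposition~\ref{prop:half}(ii).

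If they are disjoint, then some $\tau$ lies in neither, since $\R$ is connected. Extend $\zeta=\zeta(\tau)$ by $\zeta_0=\rho(E)-\zeta(N)$. This point satisfies all the constraints of $B$, so $q(\zeta)\ge0$. The convex functions $q_i$, $i\in N$, have equal derivatives at $\zeta$. Hence $\zeta$ minimizes $q$ on the hyperplane $x_0=\zeta_0$ of $\aff B$. By Lemma~\ref{lem:one}, $q$ is of type (a). This completes the induction.

The recursion has depth at most $2n$. Each step uses $(2^n+\phi)^{O(1)}$ smaller cones $\cK(\cdot)$ and as many further LMIs of order at most $n+1$, counting scalar inequalities. Passing to the dual cone preserves these bounds. This proves the size estimate.

Finally let $m>0$. Every $(x,v)\in P$ is a convex combination of vertices of the fiber of $P$ over $x$. Such a vertex lies in the relative interior of a face $F$ of $P$ on which the projection to $x$ is injective. On $F$ the vector $v$ is an affine function of $x$, and the edges of the projection $F'$ of $F$ are images of edges of $P$. The set in the theorem is therefore the convex hull of finitely many affine images of sets $\cH(F')$, each of which is SDr.
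\end{proof}

The hypothesis can often be read off from the constraint matrix.

\begin{corollary}\label{cor:matrix}
Let $P$ be defined by finite bounds on $(x,v)$ and by linear equations. Suppose that each $x_i$ appears in at most one equation and each $v_j$ in at most two. Then $\conv\{(x,x^2,v):(x,v)\in P\}$ is SDr.
\end{corollary}

\begin{proof}
Let $J$ be the support of an edge direction, with $|J|>1$. In the relative interior of the edge, the variables in $J$ are strictly between their bounds. So the columns in $J$ have a one-dimensional kernel, spanned by a vector with no zero entry. Suppose that these columns meet $r$ rows. Then $|J|\le r+1$. No column is zero, and the columns with two nonzero entries form a connected graph on the $r$ rows, since otherwise the kernel vector would split. There are thus at least $r-1$ such columns, which leaves at most two columns for the variables $x_i$.
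\end{proof}

\subsection{Limit of convexification}\label{ss:neg}

Let $\epsilon=(1,1,-1,-1)$. For $\alpha\in\{0,-1\}$, define an injective linear map $L_\alpha:\R^4\times\R^4\to\R^9$ by
\[
L_\alpha(y,z)=\big((y_i+\alpha\epsilon_iz_i)_{i=1}^4,\ (y_i+\epsilon_iz_i)_{i=1}^4,\ y_1+y_2+y_3+y_4\big).
\]
Each edge of the parallelotope $L_0([0,1]^8)$ changes at most three coordinates. Our second result therefore shows that the number two in Theorem~\ref{thm:main} is best possible.

\begin{theorem}\label{thm:neg}
Let $\alpha\in\{0,-1\}$ and let $\Omega$ be a polytope with $[0,1]^8\subseteq\Omega\subseteq\R^4\times\R^4_+$. Then $\cH(L_\alpha\Omega)$ is not SDr.
\end{theorem}

A \emph{generalized polynomial} is a finite linear combination of monomials $\xi^a$, $a\in\Q^4$, viewed as a function on $\R^4_{>0}$. We show that a representation would make
\begin{align*}
Q(\xi)&=\big(1+\xi_1-\tfrac12\xi_2\big)^2+\big(1+\xi_3-\tfrac12\xi_4\big)^2-1+(\xi_1+\xi_2)(\xi_3+\xi_4)\\
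&=1+\sum_{i=1}^4(\beta_i\xi_i+\kappa_i\xi_i^2)-\tfrac12(\epsilon^{\top}\xi)^2
\end{align*}
a sum of squares of generalized polynomials. Here $\beta=(2,-1,2,-1)$ and $\kappa=(\tfrac32,\tfrac34,\tfrac32,\tfrac34)$. Fractional powers were used as an obstruction by Bodirsky, Kummer and Thom \cite{BKT} for the Horn form. The polynomial $Q$ is a variant of Shaked-Monderer's copositive matrix on the fan graph \cite{SM}, adjusted so that its cross terms come from a single square.

\begin{lemma}\label{lem:Q}
$Q$ is nonnegative on $\R^4_+$, but it is not a sum of squares of generalized polynomials.
\end{lemma}

\begin{proof}
Let $r=\min\{\xi_2,1\}$ and $r'=\min\{\xi_4,1\}$. The two squares in the first formula are at least $1-r$ and $1-r'$. Hence $Q\ge(1-r)(1-r')\ge0$.

Suppose that $Q=\|p\|^2$, where $p=\sum_ac_a\xi^a$ has nonzero vector coefficients. Twice any vertex of the convex hull of the exponents is an exponent of $Q$. So all exponents satisfy $a\ge0$ and $\sum_ia_i\le1$.

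Consider the ray $\xi_2=2(1+\xi_1)$, $\xi_1>0$. A generalized polynomial in $\xi_1,\xi_2$ with nonnegative exponents and degree at most one that vanishes on this ray is a constant multiple of $1+\xi_1-\xi_2/2$. Indeed, substituting $\xi_i=\chi_i^k$ for a common denominator $k$ gives a polynomial of degree at most $k$. It shares infinitely many zeros with the irreducible polynomial $1+\chi_1^k-\chi_2^k/2$, and so is divisible by it.

On the ray, $Q(\xi_1,\xi_2,\lambda\xi_3,\lambda\xi_4)=O(\lambda)$ as $\lambda\downarrow0$. Hence the coefficient of $\xi_3^{a_3}\xi_4^{a_4}$ in $p$ vanishes on the ray whenever $a_3+a_4<\frac12$. By the previous paragraph, this coefficient is $c_0(1+\xi_1-\xi_2/2)$ if $a_3=a_4=0$, and zero otherwise. The same holds with the two pairs of variables exchanged. Thus
\[
p=c_0\big(1+\xi_1-\tfrac12\xi_2+\xi_3-\tfrac12\xi_4\big)+\text{terms with }a_1+a_2=a_3+a_4=\tfrac12,
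\]
where $\|c_0\|=1$. Letting $\xi_2,\xi_4\to0$ leaves $p=c_0(1+\xi_1+\xi_3)+c\sqrt{\xi_1\xi_3}$ for some vector $c$. The coefficient of $\xi_1\xi_3$ is then $2+\|c\|^2$ in $\|p\|^2$, but it is $1$ in $Q$.
\end{proof}

The next lemma is the standard link between representations and sums of squares \cite{Sch}, with a bound on the coefficients.

\begin{lemma}\label{lem:gram}
Suppose that $\cH(P)$ is SDr, and let $P'\subseteq P$ be a nonempty polytope. There is a semialgebraic map $g:P'\to\R^r$ such that every $q\in\cK(P)$ equals $g^\top Gg$ on $P'$, for some $G\succeq0$ whose entries are at most $\max_{P'}q$ in absolute value.
\end{lemma}

\begin{proof}
Let $\cH(P)$ be the projection of $\{(h,v):A(h,v)\succeq0\}$. Restrict to the affine hull of this set and remove the common kernel of the matrices, so that the LMI is strictly feasible. Choose $v(x)$ semialgebraically with $X(x)=A((x,x^2),v(x))\succeq0$. By conic duality, each $q\in\cK(P)$ equals $\|\Lambda^{1/2}X(x)^{1/2}\|_F^2+\mu$ with $\Lambda\succeq0$ and $\mu\ge0$.

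So $q$ is a sum of squares from the space of functions on $P'$ spanned by $1$ and the entries of $X^{1/2}$. Choose points $x^1,\dots,x^r\in P'$ and a basis $g$ of this space with $g(x^k)=e_k$. Then $q=g^\top Gg$ with $G\succeq0$ and $G_{kk}=q(x^k)$.
\end{proof}

Fix $\omega_1,\dots,\omega_4\in[3,4]$ that are linearly independent over $\Q$, and put $z^\delta(\xi)=(\delta^{\omega_i}\xi_i)_{i=1}^4$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:expand}
Let $g:[0,1]^8\to\R^r$ be semialgebraic. There are $y^0\in(0,1)^4$ and a map $p(y,z)$, whose entries are finite linear combinations of monomials $y^kz^a$ with $k\in\mathbb Z_+^4$ and $a\in\Q^4$, with the following property. For each fixed $\xi\in\R^4_{>0}$ and each family $y^\delta=y^0+O(\delta)$,
\[
g(y^\delta,z^\delta(\xi))-p(y^\delta,z^\delta(\xi))=O(\delta^6)\qquad(\delta\downarrow0).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
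Suppose that $\cH(L_\alpha\Omega)$ is SDr. Apply Lemma~\ref{lem:gram} with $P'=L_\alpha([0,1]^8)$, regard $g$ as a function of $(y,z)$, and take $y^0$ and $p$ from Lemma~\ref{lem:expand}. For small $\delta>0$ define the positive numbers
\[
\theta_i=\delta^{5-\omega_i},\qquad \nu_i=(\theta_i-\alpha)(1-\theta_i),\qquad D_i=\frac{\kappa_i\theta_i^2}{\nu_i},\qquad W=\sum_{i=1}^4\frac1{D_i}.
\]
In the coordinates $\xi_i=\delta^{-\omega_i}z_i$ and $u_i=\delta^{-5}(y_i-y_i^0)+\epsilon_i\xi_i$, let
\[
q^\delta=1+\sum_{i=1}^4\big(\beta_i\xi_i+\kappa_i\xi_i^2+D_iu_i^2\big)-\frac{\big(\sum_iu_i-\epsilon^\top\xi\big)^2}{2+W}.
\]

This is a separable quadratic in the nine coordinates of $L_\alpha(y,z)$. Affine terms cause no difficulty because $L_\alpha$ is injective. The quadratic part of the last term is a multiple of $(\sum_iy_i)^2$. The quadratic part of $\kappa_i\xi_i^2+D_iu_i^2$ is a multiple of
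\[
(y_i+\theta_i\epsilon_iz_i)^2+\nu_iz_i^2=\frac{1-\theta_i}{1-\alpha}(y_i+\alpha\epsilon_iz_i)^2+\frac{\theta_i-\alpha}{1-\alpha}(y_i+\epsilon_iz_i)^2.
\]

Since $(\sum_iu_i)^2\le W\sum_iD_iu_i^2$, the function $q^\delta$ is strictly convex in $u$. Its minimum over $u$ is attained at $u_i=-\epsilon^\top\xi/(2D_i)$ and equals $Q(\xi)$. Hence $q^\delta\in\cK(L_\alpha\Omega)$. In the original coordinates the minimizer is
\[
y_i^\delta(\xi)=y_i^0-\delta^5\Big(\frac{\epsilon^\top\xi}{2D_i}+\epsilon_i\xi_i\Big).
\]
For small $\delta$ we have $\theta_i/2\le\nu_i\le1$. It follows that $D_i=O(1)$ and $\delta^5/D_i\le\delta^{2\omega_i-5}/\kappa_i=O(\delta)$. Thus $y^\delta(\xi)=y^0+O(\delta)$, and $q^\delta=O(\delta^{-10})$ uniformly on the cube.

Lemma~\ref{lem:gram} now gives $q^\delta=\|G_\delta^{1/2}g\|^2$ on the cube, with $\|G_\delta^{1/2}\|=O(\delta^{-5})$. Fix $\xi>0$ and evaluate at $(y^\delta(\xi),z^\delta(\xi))$, which lies in the cube for small $\delta$. The value is $Q(\xi)$. By Lemma~\ref{lem:expand},
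\[
\big\|G_\delta^{1/2}\,p\big(y^\delta(\xi),z^\delta(\xi)\big)\big\|^2\longrightarrow Q(\xi).
\]
Since $y^\delta(\xi)$ is affine in $\xi$, the functions of $\xi$ that are squared here lie in one finite-dimensional space of generalized polynomials, independent of $\delta$. In an interpolating basis of that space, their Gram matrices have bounded diagonals and therefore a convergent subsequence. So $Q$ is a sum of squares of generalized polynomials, contrary to Lemma~\ref{lem:Q}.
\end{proof}

\begin{remark}\label{rem:dnn}
The cone $\cD(P)$ alone would not give Theorem~\ref{thm:main}. Let $P=\{(\xi,\epsilon^\top\xi):\xi\in[0,5]^4\}$, which describes a junction of five pipes. Then $Q\in\cK(P)$, and $Q$ vanishes at $(1,4,0,0)$ and $(0,0,1,4)$. The only products $\ell_j\ell_k$ that vanish at both points are of the form $\xi_i\xi_j$, so Lemma~\ref{lem:Q} gives $Q\notin\cD(P)$. Second-order cones would not suffice either. For the standard simplex in $\R^3$, the cone $\cK(P)$ maps linearly onto the $3\times3$ copositive cone, which is not second-order cone representable \cite{Av}.
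\end{remark}

\subsection{Convexification of radial networks with storage}\label{ss:net}

Together, the two theorems decide every radial network of Section~\ref{sec:form}.

\begin{theorem}\label{thm:net}
Consider a radial network with storage and a storage node $0$.
\begin{enumerate}
\item[(i)] $\conv(\cX)$ is SDr for all regulated data if and only if $\mathcal S=\{0\}$ and each branch contains at most one flexible node.
\item[(ii)] $\conv(\cX)$ is SDr for all data if and only if $\mathcal S=\{0\}$ and $|\mathcal F\setminus\{0\}|\le1$.
\end{enumerate}
When either condition fails, there is a corresponding counterexample with $T\le9$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Write $x_{it}=d_{it}$ for $i\in\mathcal F\setminus\{0\}$. In period $t$, every flow in the branch of $i$ is an affine function of $x_{it}$. For each node $j$ of that branch, $\psi_{jt}=\pi_{jt}-\pi_{0t}$ is therefore a continuous piecewise quadratic function of $x_{it}$. In a branch with no flexible node these quantities are constant, and we put $\psi_{0t}=0$. What remains of \eqref{eq:model} is \eqref{eq:inv} together with
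\begin{equation}\label{eq:hub}
d_{0t}+\sum_{i\in\mathcal F\setminus\{0\}}x_{it}-\sum_{k\in\mathcal S(0)}(s_{kt}^+-s_{kt}^-)=-\sum_{j\notin\mathcal F}d_{jt},\qquad t=1,\dots,T.
\end{equation}
Each $x_{it}$ appears in one of these equations, and every other variable appears in at most two.

In case (i), $\pi_{0t}$ is fixed. The bounds in the branches then confine each $x_{it}$ to a finite union of compact intervals. After subdividing, all flows and potentials of its branch are polynomials of degree at most two in $x_{it}$ on each interval. Choose one interval for each pair $(i,t)$. The corresponding part of $\cX$ is an affine image of $\{(x,x^2,v):(x,v)\in P\}$, where $P$ is given by \eqref{eq:inv}, \eqref{eq:hub} and bounds. Its convex hull is SDr by Corollary~\ref{cor:matrix}. There are finitely many parts, so $\conv(\cX)$ is SDr.

In case (ii), there is at most one variable $x_{it}$ in each period. Given its value, $\pi_{0t}$ ranges over the interval
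\[
\Big[\max_j(\underline\pi_{jt}-\psi_{jt}),\ \min_j(\overline\pi_{jt}-\psi_{jt})\Big],
\]
where $\underline\pi_{jt}$ and $\overline\pi_{jt}$ are the potential bounds. Restricting $\pi_{0t}$ to the two endpoints does not change the convex hull. The endpoints are piecewise quadratic in $x_{it}$, and the interval is nonempty on a finite union of compact intervals within the bounds of $x_{it}$. The previous argument applies to each choice of endpoints.

\emph{Necessity.} We use three constructions. In each, all $w_{ij}$ and $\eta_k^\pm$ equal $1$, and each storage node has one store. Nodes that are not mentioned have zero load and an idle store. Bounds that are not mentioned are wide enough to be inactive. Flows are measured toward node $0$.

Each construction produces nine nonnegative flows that are, up to a shift and a nonzero factor in each coordinate, the coordinates of $L_\alpha(y,z)$. The point $(y,z)$ ranges over a polytope $\Omega$ as in Theorem~\ref{thm:neg}. The squares of these flows are potential differences. Hence $\cH(L_\alpha\Omega)$ is an affine image of $\conv(\cX)$, which cannot be SDr.

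\emph{Case 1: a branch contains two flexible nodes $i,j$.} Label them so that $j$ is not on the path from $0$ to $i$. Let $e$ and $e'$ be the first and last pipes on the path from $0$ to $j$. They carry $d_{it}+d_{jt}$ and $d_{jt}$, respectively. Take $T=5$, fix $\pi_{0t}$ at a large value, and fix loads at node $0$ with sum $-9$.

For $t\le4$, bound the flow on $e$ so that it is $1+y_t$ with $y_t\in[0,1]$, and let $d_{it}=-\epsilon_tz_t$ with $z_t\in[0,1]$. Then $e'$ carries $1+y_t+\epsilon_tz_t$. Set $d_{i5}=0$. Since the store at $0$ returns to its initial level, $e$ carries $5-\sum_ty_t$ in period $5$. This gives $\alpha=0$ and $\Omega=[0,1]^8$.

\emph{Case 2: there is a storage node $j\ne0$.} Take $T=9$, fix $\pi_{0t}$ at a large value, and let $f_t$ be the flow on the path from $j$ to $0$. For $i\le4$, require $f_{2i-1}=1+y_i$ with $y_i\in[0,1]$.

At node $j$, fix the store level to one common value at the times $0,2,4,6,8$. Let the load be $0$ in period $2i-1$ and $3-\epsilon_iz_i$ with $z_i\in[0,1]$ in period $2i$, and leave it free in period $9$. Then $f_{2i}=2-(y_i+\epsilon_iz_i)$.

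At node $0$, keep the store idle and the load free in even periods. In odd periods, fix loads with sum $-9$. Then $f_9=5-\sum_iy_i$. Again $\alpha=0$ and $\Omega=[0,1]^8$.

\emph{Case 3: two flexible nodes lie in different branches.} Let $f_t,f'_t\ge0$ be their loads. These are also the flows on the pipes that join node $0$ to its neighbors $j,j'$ in the two branches. Take $T=5$.

For $t\le4$, set $d_{0t}=0$ and bound the net injection into the store at $0$ so that $f_t+f'_t\in[2,4]$. Let $\pi_{0t}$ float, fix $\pi_{jt}$ at a large value $M$, and impose the bound $\epsilon_t(\pi_{j't}-M)\ge0$. This bound says that $\epsilon_t(f'_t-f_t)\ge0$. Thus
\[
f_t=1+y_t-\epsilon_tz_t,\qquad f'_t=1+y_t+\epsilon_tz_t,\qquad 0\le y_t\le1,\qquad 0\le z_t\le1+y_t.
\]
In period $5$, set $d_{05}=-16$ and $f'_5=0$, so that $f_5=8-2\sum_ty_t$. This gives $\alpha=-1$ and an admissible $\Omega$.

Cases 1 and 2 use regulated data and prove necessity in (i). With Case 3 they prove necessity in (ii).
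\end{proof}

\begin{remark}
The sufficiency proof also yields relaxations for meshed networks. Take any node with its incident pipes and its stores over the whole horizon, and give each pipe its own copies of its two end potentials. For a given flow, these potentials range over a segment whose endpoints are piecewise quadratic in the flow. Corollary~\ref{cor:matrix} then shows that the joint convex hull of all these Weymouth sets with the balance and inventory equations of the node is SDr.
\end{remark}

\section{Conclusion}\label{sec:conc}

Separable quadratic terms can be convexified exactly by semidefinite programming over every polytope whose edges change at most two coordinates, and this fails for three. In a gas network, flow coupling and intertemporal coupling at one node can therefore be convexified together. In a radial network with storage, each of three features destroys representability for some data: a second storage node, two flexible loads in one branch, or a floating pressure shared by two flexible branches.

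Our formulations have exponential size, and we make no claim about their computational performance. Since linear optimization is NP-hard already at one junction \cite{DK}, efficient formulations should be sought for special cases, such as equal capacities. We also leave open the classification for networks with cycles or compressors, and the analogue of Theorem~\ref{thm:main} for exponents other than two, which arise in water networks.

\appendix

\section{Expansion of Semialgebraic Functions}\label{app}

We use the transfer principle for real closed fields, and the fact that a semialgebraic function is analytic on a dense open set \cite{BCR}. We also use that a henselian valued field with divisible value group and real closed residue field is real closed \cite{EP}.

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Order the field $\R(y_1,\dots,y_4)$ so that $0<y_i<1$, and let $\Bbbk$ be its real closure. Let $\mathbb F$ be the field of formal series $\sum_{a\in\Q^4}c_az^a$, with $c_a\in\Bbbk$, that have only finitely many terms of weight $\omega^\top a$ below any given bound. Distinct exponents have distinct weights. The least weight is a real valuation for which $\mathbb F$ is complete, hence henselian. So $\mathbb F$ is real closed, and the sign of a series is the sign of its coefficient of least weight.

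The point $(y,z)\in\mathbb F^8$ lies in the open unit cube, so $g_j(y,z)\in\mathbb F$ is defined by transfer. Keep the finitely many terms of weight at most $2\omega_1$. Every element of $\Bbbk$ is the value at $y$ of a real semialgebraic function. We thus obtain finitely many semialgebraic functions $c_{ja}$ such that
\begin{equation}\label{eq:trunc}
\Big|g_j(y,z)-\sum_ac_{ja}(y)z^a\Big|<z_1^2,\qquad j=1,\dots,r,
\end{equation}
holds in $\mathbb F$.

Whether a point of the open cube satisfies \eqref{eq:trunc} is determined by the signs of finitely many nonzero polynomials $h_l\in\R[y,z]$. Let $h_l^0(y)$ be the coefficient of the $z$-monomial of least weight in $h_l$. Its sign in $\Bbbk$ is nonzero and equals the sign of $h_l(y,z)$ in $\mathbb F$. The real points of $(0,1)^4$ at which all the $h_l^0$ have these signs form an open set, which is nonempty by transfer. Choose $y^0$ in this set so that every $c_{ja}$ is analytic near $y^0$.

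Fix $\xi>0$ and let $y^\delta=y^0+O(\delta)$. For small $\delta$, the sign of $h_l(y^\delta,z^\delta(\xi))$ is that of $h_l^0(y^0)$. So \eqref{eq:trunc} holds at $(y^\delta,z^\delta(\xi))$, where its right-hand side is $O(\delta^6)$ because $\omega_1\ge3$. Finally, replace each $c_{ja}$ by its Taylor polynomial at $y^0$ of order at least $6-\omega^\top a$. This adds an error $O(\delta^6)$ and gives the map $p$.
\end{proof}

\end{document}
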